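\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}

\def\cN{\mathcal{N}}
\def\cX{\mathcal{X}}
\def\bA{\mathbf{A}}
\def\ba{\mathbf{a}}
\def\bg{\mathbf{g}}
\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\xbar{\bar{\mathbf{x}}}
\def\bbR{\mathbb{R}}
\def\eps{\varepsilon}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}
\thispagestyle{empty}

\noindent {\sc \LARGE Detecting a Vector: A Pointwise Argument}

\bigskip
\noindent
An unknown vector in $\bbR^n$ is probed by $m$ noisy linear measurements, each chosen in view of the earlier ones, and one must decide whether it is zero. Arias-Castro found the signal strength below which this cannot be done, both for non-negative and for signed vectors. We derive his two lower bounds from one inequality between densities, which holds at every value of the data and is therefore unaffected by adaptivity. No divergence or information inequality is needed, and in the signed case the result is immediate. The constant 8 printed in the original bounds is incorrect, as we show by counterexamples. We prove both bounds with the constant 4, which is what the original argument gives once repaired, together with exponential bounds valid at every signal strength.
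\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}
\label{sec:intro}

We wish to test whether a vector $\bx \in \bbR^n$ is zero, given observations
\begin{equation} \label{model}
y_i = \ip{\ba_i}{\bx} + z_i, \qquad i = 1, \dots, m.
\end{equation}
Here the $z_i$ are independent standard normal variables, $\|\ba_i\| \le 1$, and $\ba_i$ may depend on everything observed before step $i$. The alternatives have exactly $S$ non-zero entries. These all equal $\mu > 0$ in the class $\cX(\mu,S)$, and each equals $\pm\mu$ in the class $\cX^\pm(\mu,S)$. The signal strength is measured by
\[
\delta = \sqrt{m/n}\, S \mu \quad \text{for } \cX(\mu,S),
\qquad\qquad
\delta = \sqrt{Sm/n}\, \mu \quad \text{for } \cX^\pm(\mu,S).
\]

The main results of Arias-Castro~\cite[Theorems 1 and 2]{AC} assert that, in either case, the two error probabilities of any procedure add up to at least $1 - \delta/\sqrt 8$. With this constant both statements are false (Section~\ref{sec:constants}). After two numerical factors are corrected, the argument of~\cite{AC} gives $1 - \delta/\sqrt 4$. This is the bound we prove, for all $m, n, S, \mu$ and all adaptive procedures. For $\cX(\mu,S)$, the 4 cannot be replaced even by 5.

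\subsection{Related work}

The proof in~\cite{AC} expresses the Bayes risk through the total variation distance, passes to the Kullback--Leibler divergence $K$ by Pinsker's inequality, and bounds $K$ by the operator norm of the second moment matrix of the prior, which is then computed. The same route through $K$ is taken for locating a single entry in~\cite{DA} and for detecting a block in~\cite{BKRS}. For measurements of individual coordinates, Castro~\cite{Castro} uses the risk bound $\frac12 e^{-K}$ in place of Pinsker's inequality. In our setting that would give $\frac12 e^{-\delta^2/2}$.

We keep the priors of~\cite{AC}, and we too apply Jensen's inequality over the prior. The difference is that we retain its pointwise conclusion instead of averaging it into a divergence. The idea of bounding a likelihood ratio from below at every outcome, by convexity, was used against adaptive quantum measurements by Chen, Cotler, Huang and Li~\cite[Section 2]{CCHL}, who trace it to~\cite{BCL}. Our proof for signed vectors is a Gaussian version of that idea, and is also close to the usual proof of Borell's inequality for shifts of symmetric sets~\cite{Borell}. For non-negative vectors the likelihood ratio need not be bounded away from zero. There we compare both hypotheses with a law halfway between them, a classical device for two simple hypotheses~\cite{SGB}. Two of our examples apply Wald's sequential test~\cite{Wald} to each coordinate, as Malloy and Nowak~\cite{MN} do for support recovery.

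\subsection{Notation and a basic inequality}

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the $\ell_1$ norm, $\Phi$ for the standard normal distribution function and $\phi$ for the standard normal density on $\bbR^m$. The risk of a test $T \in \{0,1\}$ against a class $\cX$ is
\[
\gamma(T) = \P_0(T = 1) + \max_{\bx \in \cX} \P_\bx(T = 0).
\]
Replacing the maximum by an average over a prior $\pi$ on $\cX$ gives the Bayes risk $\gamma_\pi(T)$. Our lower bounds are bounds on $\gamma_\pi$, so we may condition on any auxiliary randomness and assume that the procedure is deterministic.

The matrix $\bA$ with rows $\ba_1, \dots, \ba_m$ is then a function of $\by = (y_1, \dots, y_m)$. Multiplying the conditional densities of the $y_i$ shows that $\by$ has density $p_\bx(\by) = \phi(\by - \bA\bx)$. With $p_\pi = \E_\pi p_\bx$, we have
\begin{equation} \label{risk}
\gamma(T) \ge \gamma_\pi(T) = \int \big( T p_0 + (1-T) p_\pi \big) \ge \int \min(p_0, p_\pi).
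\end{equation}

\begin{lem} \label{lem:main}
Suppose $\pi$ has mean $\xbar$ and satisfies $\E_\pi \ip{\ba}{\bx}^2 \le (\delta^2/m) \|\ba\|^2$ for all $\ba \in \bbR^n$. Then for every $\by \in \bbR^m$ we have $\|\bA\xbar\| \le \delta$ and
\[
p_\pi(\by) \ge p_{\xbar}(\by)\, e^{-(\delta^2 - \|\bA\xbar\|^2)/2}.
\]
\end{lem}

\begin{proof}
Fixing $\by$ fixes $\bA$. Summing over its rows gives $\|\bA\xbar\|^2 \le \E_\pi \|\bA\bx\|^2 \le \delta^2$. Hence
\[
\E_\pi \|\by - \bA\bx\|^2 \le \|\by - \bA\xbar\|^2 + \delta^2 - \|\bA\xbar\|^2,
\]
and the claim follows from Jensen's inequality for $u \mapsto e^{-u/2}$.
\end{proof}

\subsection{Content}

Section~\ref{sec:nonneg} deals with non-negative vectors and Section~\ref{sec:general} with signed ones. Each begins with a test attaining the optimal rate, which plays no part in the lower bound that follows it. Section~\ref{sec:discussion} contains extensions and the counterexamples.

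\section{Non-negative vectors}
\label{sec:nonneg}

The benchmark is the sum test of~\cite[Proposition 1]{AC}.

\begin{prp} \label{prp:nonneg}
Take $\ba_i = (1, \dots, 1)/\sqrt n$ for all $i$, and reject when $m^{-1/2} \sum_i y_i > \delta/2$. Against any non-negative $\bx$ with $\sqrt{m/n}\, |\bx| = \delta$, the risk is $2\Phi(-\delta/2)$.
\end{prp}

\begin{proof}
The statistic is $\cN(0,1)$ under the null and $\cN(\delta,1)$ under $\bx$.
\end{proof}

\begin{thm} \label{thm:nonneg}
Let $\delta = \sqrt{m/n}\, S\mu$. Every test of $\bx = 0$ against $\cX(\mu,S)$ that uses $m$ possibly adaptive measurements \eqref{model} satisfies
\[
\gamma(T) \ge 1 - \delta/2 = 1 - \sqrt{m/(4n)}\, S\mu
\qquad \text{and} \qquad
\gamma(T) \ge e^{-1/6} e^{-\delta^2/2}.
\]
\end{thm}

\begin{proof}
Let $\pi$ be uniform on $\cX(\mu,S)$. Lemma~\ref{lem:main} applies because, by Cauchy--Schwarz,
\[
\E_\pi \ip{\ba}{\bx}^2 \le S\mu \sum_j a_j^2 \E_\pi x_j = (S^2\mu^2/n) \|\ba\|^2.
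\]
Put $t = \delta/2$, $\bw = \bA\xbar/2$ and $\bz = \by - \bw$. Then $p_0 = \phi(\bz + \bw)$, while the lemma says that $\|\bw\| \le t$ and $p_\pi \ge \phi(\bz - \bw)\, e^{-2(t^2 - \|\bw\|^2)}$. Expanding $\|\bz \pm \bw\|^2$, we get
\begin{equation} \label{mid}
\min(p_0, p_\pi) \ge \phi(\bz) \exp\Big( -|\ip{\bz}{\bw}| - \tfrac12 \|\bw\|^2 - 2(t^2 - \|\bw\|^2) \Big).
\end{equation}

Now $\phi(\bz)$ is the density of $\by$ when the true vector is $\xbar/2$. Under that law $\bz$ is the noise and $w_i$ is determined by $z_1, \dots, z_{i-1}$. The terms $z_i w_i$ are thus orthogonal, and $\E \ip{\bz}{\bw}^2 = \E \|\bw\|^2 = s^2$ for some $s \in [0,t]$. In particular $\E |\ip{\bz}{\bw}| \le s$. By \eqref{risk}, \eqref{mid} and Jensen's inequality,
\[
-\log \gamma(T) \le s + \tfrac12 s^2 + 2(t^2 - s^2).
\]
The second bound follows from $s - \frac32 s^2 \le \frac16$. For the first we may assume $t < 1$, and then
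\begin{equation} \label{calc}
s + \tfrac12 s^2 + 2(t^2 - s^2) = \int_0^s (1 + r)\, dr + \int_s^t 4r \, dr \le \int_0^t \frac{dr}{1-r} = -\log(1-t),
\end{equation}
since $(1+r)(1-r) \le 1$ and $4r(1-r) \le 1$.
\end{proof}

Together, Proposition~\ref{prp:nonneg} and Theorem~\ref{thm:nonneg} give the following.
\begin{quote}
{\it The minimax risk against $\cX(\mu,S)$ tends to $0$ exactly when $\sqrt{m/n}\,|\bx| \to \infty$, and to $1$ exactly when $\sqrt{m/n}\,|\bx| \to 0$.}
\end{quote}

\section{Signed vectors}
\label{sec:general}

Entries of opposite signs may cancel in the sum test. The remedy in~\cite[Proposition 2]{AC} is to measure along a slowly growing number of random directions. One direction is enough if it is drawn from the sphere.

\begin{prp} \label{prp:general}
Draw $\ba$ uniformly from the unit sphere, take $\ba_i = \ba$ for all $i$, and reject when $m^{-1/2} |\sum_i y_i| > \sqrt\delta$. Against any $\bx$ with $\sqrt{m/n}\, \|\bx\| = \delta > 0$, the risk, averaged over $\ba$, is at most $4\Phi(-\sqrt\delta) + u + \sqrt u$, where $u = 2/\sqrt\delta$.
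\end{prp}

\begin{proof}
Under $\bx$, the variable $m^{-1/2} \sum_i y_i$ is distributed as $\delta \sqrt n\, g_1/\|\bg\| + Z$, with $\bg \in \bbR^n$ and $Z \in \bbR$ independent and standard normal. Outside an event of probability at most $u + \sqrt u$, we have $\|\bg\|^2 \le n/u$ and $|g_1| > \sqrt u$, so the first term exceeds $\delta u = 2\sqrt\delta$ in absolute value. A miss then requires $|Z| > \sqrt\delta$. This has probability $2\Phi(-\sqrt\delta)$, as does a false alarm.
\end{proof}

The natural prior now has mean zero, so Lemma~\ref{lem:main} compares the mixture directly with the null.

\begin{thm} \label{thm:general}
Let $\delta = \sqrt{Sm/n}\, \mu$. Every test of $\bx = 0$ against $\cX^\pm(\mu,S)$ that uses $m$ possibly adaptive measurements \eqref{model} satisfies
\[
\gamma(T) \ge e^{-\delta^2/2} \ge 1 - \delta/2 = 1 - \sqrt{Sm/(4n)}\, \mu.
\]
\end{thm}

\begin{proof}
Under the uniform prior on $\cX^\pm(\mu,S)$ the signs are independent and symmetric, so $\xbar = 0$ and $\E_\pi \ip{\ba}{\bx}^2 = (S\mu^2/n) \|\ba\|^2$. Lemma~\ref{lem:main} gives $p_\pi \ge e^{-\delta^2/2} p_0$ everywhere, and \eqref{risk} gives $\gamma(T) \ge e^{-\delta^2/2}$. The second inequality is trivial for $\delta \ge 2$, and otherwise is \eqref{calc} with $s = 0$.
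\end{proof}

Together, Proposition~\ref{prp:general} and Theorem~\ref{thm:general} give the following.
\begin{quote}
{\it The minimax risk against $\cX^\pm(\mu,S)$ tends to $0$ exactly when $\sqrt{m/n}\,\|\bx\| \to \infty$, and it tends to $1$ when $\sqrt{m/n}\,\|\bx\| \to 0$.}
\end{quote}

\section{Discussion}
\label{sec:discussion}

The inequality $p_\pi \ge e^{-\delta^2/2} p_0$ explains why adaptivity does so little against signed vectors. Whatever the measurement scheme, the law of the data under the prior is a mixture in which the null law itself has weight $e^{-\delta^2/2}$. For weak signals, it follows that a test can improve on guessing by at most $\delta^2/2$, whereas the bound in~\cite{AC} is of order $\delta$.

\subsection{A budget on the total energy}

As in~\cite[Section 4.1]{AC}, one may allow any number of measurements subject to $\sum_i \|\ba_i\|^2 \le m$. This is the only property of the norms used in Lemma~\ref{lem:main}, so both proofs stand for any fixed finite number of measurements. A test based on an infinite sequence is a limit in $L^1(\P_0 + \E_\pi \P_\bx)$ of tests based on finite initial segments. Their Bayes risks converge to its own, so the bounds hold for it too.

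\subsection{Structured supports}

The proofs use only one fact about the random support: it contains each index with probability $S/n$. Both theorems therefore hold for any family of supports of size $S$ that carries such a distribution, for instance the $n$ cyclic intervals of length $S$. This recovers the extension in~\cite[Section 4.2]{AC} with no further computation. The same symmetry condition appears in~\cite{Castro}.

\subsection{A comparison with the original constants}
\label{sec:constants}

Equation (3) of~\cite{AC} uses the $L^1$ distance between the two laws, but Pinsker's inequality is applied in equation (4) in the form valid for half that distance. In the other direction, a factor $1/2$ is given away between (7) and (8). With both adjusted, one gets $K \le \delta^2/2$ and $\gamma(T) \ge 1 - \sqrt{K/2} \ge 1 - \delta/2$.

No other argument can restore the bound $1 - \delta/\sqrt 8$. For non-negative vectors, Proposition~\ref{prp:nonneg} with $\delta = 1$ gives risk $2\Phi(-1/2) < 0.62$, while $1 - 1/\sqrt8 > 0.64$. For signed vectors we use an adaptive procedure, which also shows that Theorem~\ref{thm:nonneg} is nearly sharp.

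\begin{prp} \label{prp:sharp}
Let $S = 1$, so that $\delta = \sqrt{m/n}\,\mu$ for both classes.
\begin{enumerate}
\item[(i)] For all $d, \eps > 0$, there are $m, n, \mu$ with $\delta \le d$ and a procedure with risk at most $e^{-d^2/2} + \eps$ against $\cX(\mu,1)$.
\item[(ii)] There are $m, n, \mu$ with $\delta^2 \le 4.7$ and a procedure with risk at most $0.23$ against $\cX^\pm(\mu,1)$.
\end{enumerate}
\end{prp}

Since $1 - \sqrt{4.7/8} > 0.233$, part (ii) refutes the constant 8 for signed vectors. Part (i) shows that the exponential bound of Theorem~\ref{thm:nonneg}, as a function of $\delta$, is optimal up to the factor $e^{-1/6} > 0.84$. With $d^2 = 5/2$ it also rules out the bound $1 - \delta/\sqrt5$, because $e^{-5/4} < 0.287$ and $1 - \sqrt{1/2} > 0.292$.

\begin{proof}
By an \emph{inspection} of coordinate $j$ we mean measuring with the $j$th basis vector until a stopping time $\nu$, which may be infinite. Suppose that $\mu^2 \E_0 \nu < d^2$, and let $m = \lfloor n d^2/\mu^2 \rfloor$, so that $\delta \le d$. Inspect the coordinates in turn, and accept the null if and only if all $n$ inspections end within the $m$ measurements. By the law of large numbers, the false alarm probability tends to zero as $n \to \infty$ with $\mu$ fixed. The miss probability is at most the probability that an inspection of the non-zero coordinate ever ends.

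Our inspections are built from \emph{runs}. A run with sign $\sigma$ and threshold $b > 0$ takes fresh measurements $y_1, y_2, \dots$ of $x_j$ until $\ell_k := \sum_{i \le k} (\sigma\mu y_i - \mu^2/2) \le -b$. Since $e^{\ell_k}$ is the likelihood ratio of $x_j = \sigma\mu$ to $x_j = 0$, the run ends with probability at most $e^{-b}$ when $x_j = \sigma\mu$. When $x_j = 0$, the steps $X$ of $-\ell_k$ are $\cN(\mu^2/2, \mu^2)$, so the length $N$ of the run has finite mean. As $\E(X - c \mid X \ge c)$ decreases in $c$ for a normal variable, the mean overshoot is at most $\E(X \mid X \ge 0) \le \mu + \mu^2/2$. Wald's identity then gives
\[
\mu^2 \E_0 N \le 2b + 2\mu + \mu^2.
\]

For (i), let the inspection be a run with $\sigma = 1$. Choose $b$ just below $d^2/2$, then $\mu$ small, then $n$ large.

For (ii), let $d^2 = 4.7$ and $\mu = 3/(2\sqrt h)$ for a large integer $h$. The inspection takes $h$ measurements, computes $B = \mu \sum_{i \le h} y_i$, and continues with a run having $\sigma = \operatorname{sign} B$ and $b = |B|$. If $x_j = 0$, then $B \sim \cN(0, 9/4)$ and
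\[
\mu^2 \E_0 \nu \le 9/4 + 3\sqrt{2/\pi} + 2\mu + \mu^2 < 4.7
\]
for $h$ large, since $9/4 + 3\sqrt{2/\pi} < 4.65$. If $x_j = \mu$, then $B \sim \cN(9/4, 9/4)$, and the inspection ends with probability at most
\[
\P(B < 0) + \E\big(e^{-B}\, \mathbf{1}\{B > 0\}\big) = \Phi(-3/2) + \tfrac12 e^{-9/8} < 0.2292.
\]
The case $x_j = -\mu$ is symmetric. Taking $n$ large completes the proof.
\end{proof}

\subsection{Possible improvements}

We have not determined the largest $c$ for which the risk is always at least $1 - \delta/\sqrt c$. The results above place it in $[4,5)$ for non-negative vectors and in $[4,8)$ for signed vectors. The procedures of Proposition~\ref{prp:sharp} have $S = 1$ and take many measurements per coordinate, so better constants may hold when $S$ is large or when $m$ is much smaller than $n$.

\end{document}
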